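# Necessary and sufficient excitation for spatial-error tracking of bounded unicycle trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

The spatial, or right-invariant, group error yields a simple gradient tracking controller for the kinematic unicycle. Existing convergence proofs assume persistent excitation. In this paper, we determine how much excitation this controller needs when the reference position and input are bounded. We show that zero error is asymptotically stable if and only if the low-pass filtered reference input is not square integrable, and that otherwise almost no solution converges to the reference. We then determine when this condition guarantees almost-global convergence. If the heading error has weight $k$, it does so for all references in a closed disc about the origin if and only if the radius is less than $\sqrt k$. A modified gain removes the restriction on the radius. It also extends the criterion to references in compact subsets of any connected Lie group with strongly bracket generating actuation. Finally, we prove the same criterion for the body-fixed controller of Jiang and Nijmeijer, with no bound on the reference position.

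## 1 Introduction

A wheeled robot cannot correct a sideways error directly. A smooth static tracking controller relies on the motion of the reference to turn this error into one that the wheels can remove, and it cannot asymptotically stabilise a reference at rest (Brockett, 1983). Planned trajectories often slow down or pause, so it is useful to know exactly how much motion is required.

Many sufficient conditions are available. In (Kanayama et al., 1990), a body-fixed error was used to track references with positive forward speed. In (Jiang and Nijmeijer, 1997), global convergence was obtained for sufficiently regular bounded reference inputs that do not tend to zero. In (Maghenem et al., 2017), a time-varying controller handles inputs that are either persistently exciting or integrable. Arbitrary references can be tracked to a prescribed tolerance (Morin and Samson, 2003), but there are obstructions to stabilising all of them asymptotically with one regular feedback (Lizárraga, 2004). The closest work to ours is (Hampsey et al., 2023), where a gradient controller was derived from the spatial error and its almost-global asymptotic and local exponential stability were studied under persistent excitation. In (Hampsey et al., 2024), the local exponential result was extended to general Lie groups, again under persistent excitation, with an almost-global result for the mobile robot.

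Weaker excitation has been studied for the linear equations of adaptive control. Sufficient conditions in the form of divergent series appear in (Praly, 2017) and (Barabanov and Ortega, 2017). In (Chitour et al., 2021), a condition of this kind was shown to be sharp over classes of signals, although it is not necessary for an individual signal. Failure of square integrability is the convergence condition for the scalar estimators of (Aranovskiy et al., 2017). These linear results do not determine the basin of attraction of a nonlinear tracking controller.

In this paper, we give a necessary and sufficient condition for asymptotic stability of the controller of (Hampsey et al., 2023). It applies to each individual reference with bounded position and input. When the excitation fades slowly enough for stability, we also find the leading term of the logarithm of the error for almost every convergent solution. We prove almost-global convergence under a geometric condition that follows from persistent excitation, and also holds whenever $\sup|p_d|<\sqrt k$. This radius is sharp: at radius $\sqrt k$, an open set of initial errors can fail to converge, although zero error is asymptotically stable and the only other critical point of the Lyapunov function is a saddle. We then treat a modified spatial controller on connected Lie groups and a classical body-fixed controller. To our knowledge, no necessary and sufficient condition was previously available for any of these controllers.

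## 2 Preliminaries

Let $R(\theta)$ be the planar rotation through $\theta$, and let $J=R(\pi/2)$. We represent the group $\mathbf{SE}(2)$, its Lie algebra and its adjoint action by

$$
X=\begin{pmatrix}R&p\\0&1\end{pmatrix},\qquad
\begin{pmatrix}\Omega\\ \mathbf v\end{pmatrix}^{\wedge}=\begin{pmatrix}\Omega J&\mathbf v\\0&0\end{pmatrix},\qquad
\mathrm{Ad}_X^\vee=\begin{pmatrix}1&0\\-Jp&R\end{pmatrix}.
$$

A matrix function $F$ is *persistently exciting* if, for some $T,\varepsilon>0$, one has $\int_t^{t+T}F^\top F\ge\varepsilon I$ for all $t\geq0$.

We write $\dim$ for Hausdorff dimension. An upper bound on dimension is preserved by locally Lipschitz maps and countable unions. A subset of an $n$-manifold with dimension less than $n$ has measure zero.

The letters $c,C$ denote positive constants that may change from line to line. The notation $y\asymp z$ means $cz\le y\le Cz$, and $y\sim z$ means $y/z\to1$. Differential equations and inequalities hold almost everywhere.

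If $y\ge0$ satisfies $\dot y\le-\kappa y+z$ with $\kappa>0$, then $\frac{d}{dt}y^2\le-\kappa y^2+z^2/\kappa$. Hence

$$
y(t)^2+\kappa\int_{t_0}^t y^2\le y(t_0)^2+\frac1\kappa\int_{t_0}^t z^2. \tag{1}
$$

## 3 Problem Description

The unicycle and its reference satisfy

$$
\dot X=X(Bu)^\wedge,\qquad \dot X_d=X_d(Bu_d)^\wedge,\qquad
B=\begin{pmatrix}1&0\\0&1\\0&0\end{pmatrix},
$$

where $u=(\Omega,v)$ and $u_d=(\Omega_d,v_d)$. **The input $u_d$ is measurable and bounded throughout. The position $p_d$ is bounded, except in Proposition 6.2.**

Define

$$
h=R_de_1,\qquad a=h^\top p_d,\qquad b=(Jh)^\top p_d,\qquad A=\mathrm{Ad}^\vee_{X_d},\qquad \Phi=AB.
$$

Both $A$ and $A^{-1}$ are bounded. The *axle* of a pose is the line through its position perpendicular to its heading. The reference axle is at distance $|a|$ from the origin.

The spatial error $E=XX_d^{-1}$ obeys $\dot E=E(\Phi\tilde u)^\wedge$, where $\tilde u=u-u_d$. For bounded $p_d$, one has $E\to I$ if and only if $X-X_d\to0$ (Hampsey et al., 2023, Lemmas 4.2 and 4.3). We use the coordinates $\vartheta=\theta-\theta_d$ and $q=R_E^\top p_E$, in which

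$$
\dot\vartheta=\tilde\Omega,\qquad \dot q=-\tilde\Omega J(q+p_d)+h\tilde v. \tag{2}
$$

For a weight $k>0$, let

$$
\mathcal L=k(1-\cos\vartheta)+\tfrac12|q|^2,\qquad f(E)=(k\sin\vartheta,\ q).
$$

Then $\dot{\mathcal L}=f^\top\Phi\tilde u$. The gradient controller and its dissipation are

$$
\tilde u=-g,\qquad g:=\Phi^\top f(E),\qquad \dot{\mathcal L}=-|g|^2. \tag{3}
$$

Since $\mathcal L$ is proper and positive definite, every solution is bounded and $I$ is uniformly stable. The vector $f$ vanishes only at $I$ and at the saddle $\mathcal E_u$ given by $(\vartheta,q)=(\pi,0)$, where $\mathcal L=2k$. Let $\mathcal B$ be the set of initial errors $E(0)$ for which $E(t)\to I$.

The controller of (Hampsey et al., 2023) is (3) with $k=2$. Their Theorem 5.1 assumes a condition equivalent to persistent excitation of $\Phi^\top$. It asserts local exponential stability and that the complement of $\mathcal B$ is $\{\mathcal E_u\}$. Our problem is to describe $\mathcal B$ and the rate of convergence without persistent excitation. We will see that the complement of $\mathcal B$ is never a single point.

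## 4 Lie Group Errors and Excitation

The role of the reference input becomes visible when $f$ is transported to the frame of $X_d$. Write $x=A^\top f(E)=(g,s)$, where $s=(Jh)^\top q$ is the component on which the control does not act directly.

**Lemma 4.1.** *Along solutions of (3),*

$$
\dot x=\begin{pmatrix}sJu_d\\-\Omega_dg_2\end{pmatrix}-Ng,\qquad
N=A^\top M(E)\Phi,\qquad
M(E)=\begin{pmatrix}k\cos\vartheta&0\\-Jq&I_2\end{pmatrix}. \tag{4}
$$

*Near $E=I$, the vector $x$ is a time-dependent coordinate system in which $N$ and $\partial_xN$ are bounded. At $E=I$, the upper $2\times2$ block of $N$ is the uniformly positive definite matrix*

$$
G(t)=\begin{pmatrix}k+a^2+b^2&b\\b&1\end{pmatrix}.
$$

*Proof.* Equation (2) gives $\dot f=M\Phi\tilde u$. Since $\dot p_d=v_dh$ and $\dot h=\Omega_dJh$, one has $\dot A^\top f=(-v_ds,\ \Omega_ds,\ -\Omega_dg_2)$. This proves (4). The matrix $M(I)=\mathrm{diag}(k,1,1)$ is positive definite, so $f$ is a local diffeomorphism at $I$. The remaining statements follow from $G=\Phi^\top M(I)\Phi$ and the boundedness of $A^{\pm1}$. ∎

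Equation (4) shows that $u_d$ reaches the dissipation through a stable filter. This suggests the first of the following two notions.

**Excitation energy:** Define the filtered input and its energy by

$$
\dot{\bar u}=-\bar u+u_d,\qquad \bar u(0)=0,\qquad \Lambda(t)=\int_0^t|\bar u|^2. \tag{5}
$$

The filter is used only in the analysis.

**Resting poses:** A pose $Y$ is a *resting pose* of the reference if there are times $t_i\to\infty$ such that $X_d(t_i+\tau)\to Y$, locally uniformly in $\tau\ge0$.

**Lemma 4.2.**

1. *If $\Lambda(\infty)<\infty$, then $\bar u\to0$. If $u_d$ is also uniformly continuous, then $u_d\to0$.*
2. *If $\Phi^\top$ is persistently exciting, then there is no resting pose, and $\Lambda(t)-\Lambda(t_0)\ge c(t-t_0)-C$ for all $t\ge t_0$.*

*Proof.* The function $\bar u$ is bounded and Lipschitz. Claim (1) follows from Barbalat's lemma, applied first to $\Lambda$ and then to $\bar u$.

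At a resting pose, $\Phi(t_i+\cdot)$ tends to a constant matrix of rank two, which contradicts persistent excitation. If the linear lower bound fails, there are $t_i\ge i$ with $\Lambda(t_i+i)-\Lambda(t_i)\le1/i$. Then $\bar u(t_i+\cdot)\to0$ locally uniformly. Substituting $u_d=\bar u+\dot{\bar u}$ and integrating by parts gives

$$
X_d(t_i+\tau)-X_d(t_i)=\big[X_d(B\bar u)^\wedge\big]_{t_i}^{t_i+\tau}+\int_{t_i}^{t_i+\tau}(X_d-\dot X_d)(B\bar u)^\wedge\longrightarrow0.
$$

Any limit point of $X_d(t_i)$ is then a resting pose, a contradiction. ∎

## 5 Lyapunov Analysis on $\mathbf{SE}(2)$

We now state the main result. Its proof uses three technical lemmas from the Appendix.

**Theorem 5.1.** *Let $p_d$ and $u_d$ be bounded, let $k>0$, and apply the control (3). Then $I$ is asymptotically stable if and only if $\Lambda(\infty)=\infty$. More precisely:*

1. *If $\Lambda(\infty)<\infty$, then $\dim\mathcal B\le2$, so $\mathcal B$ has measure zero.*

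2. *If $\Lambda(\infty)=\infty$, then $\mathcal B$ is open and contains $\{\mathcal L<2k\}$. For each $\ell<2k$, there are $c,C>0$ such that*
$$
\mathcal L(t)\le C\mathcal L(t_0)\,e^{-c(\Lambda(t)-\Lambda(t_0))} \tag{6}
$$
*whenever $t\ge t_0$ and $\mathcal L(t_0)\le\ell$.*

3. *Suppose that $\Lambda(\infty)=\infty$ and that no resting pose has its axle at distance exactly $\sqrt k$ from the origin. Then $I$ is almost-globally asymptotically stable. The complement of $\mathcal B$ has dimension exactly two, and every solution starting in it converges to $\mathcal E_u$.*

4. *Suppose that $\Lambda(\infty)=\infty$ and $\bar u\to0$. Let $\dot r=-G(t)r+Ju_d$ with $r(0)=0$. For all initial errors in $\mathcal B$ outside a set of dimension at most two,*
$$
-\log\mathcal L(t)\ \sim\ \int_0^t\frac{2k|r|^2}{k+a^2}\ \asymp\ \Lambda(t)\qquad\text{as }t\to\infty. \tag{7}
$$

By Lemma 4.2, persistent excitation implies the hypotheses of claim (3) and makes (6) exponential. The theorem therefore contains the stability conclusions of (Hampsey et al., 2023) and corrects their description of the exceptional set.

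*Proof.* We start with claim (1). By Lemma 4.2, $\bar u\to0$, so Lemma A.2 applies to (4). Pulling its sets $\Sigma_j$ back to time zero by the flow gives a set of dimension at most two. A convergent solution starting outside this set would be nonzero and would satisfy $\int^\infty|g|^2/|x|^2<\infty$. Near $I$, however,

$$
\mathcal L\asymp|x|^2,\qquad \frac{d}{dt}\log\mathcal L=-\frac{|g|^2}{\mathcal L}. \tag{8}
$$

Thus $\log\mathcal L$ would be bounded below, contradicting convergence.

For claim (2), note that $1+\cos\vartheta\ge2-\ell/k>0$ on the invariant set $\{\mathcal L\le\ell\}$. Hence $\mathcal L\asymp|f|^2\asymp|x|^2$ there. Lemma A.1, with $\Gamma(s)=sJ$, gives (6). It follows that $\mathcal B=\bigcup_{t\geq0}\{E(0):\mathcal L(t)<2k\}$, an increasing union of open sets.

For claim (3), take a solution starting outside $\mathcal B$. It satisfies $\mathcal L\ge2k$ at all times, and Lemma A.1 gives $\liminf|f|=0$. Therefore $E$ accumulates at $\mathcal E_u$ and $\mathcal L\downarrow2k$. Near the saddle, use the coordinates $\xi=\big(2\sin\frac{\vartheta-\pi}{2},\ q\big)$, in which

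$$
\mathcal L=2k+Q(\xi),\qquad Q(\xi)=\tfrac12\xi^\top H\xi,\qquad H=\mathrm{diag}(-k,1,1). \tag{9}
$$

Lemma A.3 provides $T,\rho,\varepsilon>0$ and $\nu_j\in[\frac12,\frac32]$ such that the flow map $F_j$ from $jT$ to $(j+1)T$ satisfies

$$
Q\big(F_j(\xi)-F_j(\xi')\big)\le\nu_jQ(\xi-\xi')-\varepsilon|\xi-\xi'|^2 \tag{10}
$$

for all large $j$ and all $|\xi|,|\xi'|\le\rho$.

Write $\xi_j=\xi(jT)$. The saddle is an equilibrium of a vector field that is locally Lipschitz uniformly in time, so $|\xi_j|\le\rho$ for arbitrarily large $j$. For such $j$, (10) with $\xi'=0$ and $Q(\xi_{j+1})\ge0$ give

$$
\varepsilon|\xi_j|^2\le\tfrac32\big(\mathcal L(jT)-2k\big).
$$

The right side tends to zero, and $|\xi(t)|\le C|\xi_j|$ on the following window. By induction, $|\xi_j|\le\rho$ for all large $j$, and $E\to\mathcal E_u$.

Now take two such solutions $\xi,\xi'$ whose samples lie in this ball from a large index $j$ onwards. Put $P_i=\nu_j\cdots\nu_{i-1}$, with $P_j=1$. Then

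$$
0\le\frac{Q(\xi_{i+1})}{P_{i+1}}\le\frac{Q(\xi_i)}{P_i}-\frac{2\varepsilon}{3}\frac{|\xi_i|^2}{P_i},
$$

so $|\xi_i|^2/P_i\to0$, and likewise for $\xi'$. The sequence $Q(\xi_i-\xi_i')/P_i$ therefore tends to zero. It is non-increasing by (10), so $Q(\xi_j-\xi_j')\ge0$. This says that the states of all these solutions at time $jT$ lie on a Lipschitz graph over a subset of the $q$-plane. Pulling back to time zero and taking the union over $j$ shows that the complement of $\mathcal B$ has dimension at most two.

For the reverse inequality, fix $q_0$ and suppose that the circle $\{q=q_0\}$ lies in $\mathcal B$. By compactness, its image at some finite time lies in $\{\mathcal L<2k\}\subset\{\vartheta\ne\pi\}$. The flow would then have changed the winding number of $\vartheta$ on this loop from one to zero, which is impossible. Hence the complement of $\mathcal B$ projects onto the whole $q$-plane. This proves claim (3).

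For claim (4), exclude the same exceptional set as in claim (1). Lemma A.2 and (8) give $-\log\mathcal L\le C(1+\Lambda)$. Together with (6), this yields $-\log\mathcal L\asymp\Lambda$.

Lemma A.2 also shows that $\hat r=g/s$ is eventually defined and tends to zero. Since $f=s\,(a,Jh)+O(|g|)$, one has $\mathcal L\sim\frac12s^2(1+a^2/k)$. Hence

$$
-\frac d{dt}\log\mathcal L=(1+o(1))\frac{2k|\hat r|^2}{k+a^2}. \tag{11}
$$

In particular, $\int^\infty|\hat r|^2=\infty$. By (4), $|\dot s|\le C|g|$ and $\dot g=sJu_d-(G+o(1))g$, so

$$
\dot{\hat r}=-G\hat r+Ju_d+o(1)\hat r.
$$

Applying (1) to $|\hat r-r|$ gives $\int^t|\hat r-r|^2=o\big(\int^t|\hat r|^2\big)$. We may therefore replace $\hat r$ by $r$ after integrating (11). This proves (7). ∎

The condition on resting poses holds whenever $\sup|p_d|<\sqrt k$. The next result shows that this bound cannot be improved.

**Theorem 5.2.** *For every $k>0$, there is a reference with $\Omega_d=0$, $|v_d|\le1$, $|p_d(t)|<\sqrt k$ for all $t$, and $\Lambda(\infty)=\infty$, for which the complement of $\mathcal B$ has non-empty interior.*

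*Consequently, (3) converges almost-globally for every reference with bounded input, $|p_d|\le\varrho$ and $\Lambda(\infty)=\infty$ if and only if $\varrho<\sqrt k$.*

*Proof.* The reference alternates between two manoeuvres. The first compresses a set of errors almost to a point. The second supplies a fixed amount of excitation while keeping that point above the level $2k$.

Take $R_d=I_2$ and $p_d=(a(t),0)$, and write $w=\tilde\Omega=aq_2-k\sin\vartheta$. The closed loop satisfies

$$
\begin{aligned}
\dot\vartheta&=w,\qquad \dot q_1=wq_2-q_1,\qquad \dot q_2=-w(a+q_1),\\
\dot w&=\dot aq_2-(a^2+k\cos\vartheta+aq_1)w,\qquad \dot{\mathcal L}=-w^2-q_1^2 .
\end{aligned} \tag{12}
$$

We work in the invariant set $\{\mathcal L<2k+1\}$, where $q_2^2\le C_0:=4k+2$. By (1),

$$
q_1(t)^2+\int_{t_0}^tq_1^2\le q_1(t_0)^2+C_0\int_{t_0}^tw^2. \tag{13}
$$

*A stationary reference.* Fix $a\in(0,\sqrt k)$. The states with $q_1=0$ and $q_2=k\sin\vartheta/a$ are equilibria. Call such a state a *trap* if $\vartheta\in(0,\pi)$ and $\mu:=a^2+k\cos\vartheta>0$. Its *level* is

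$$
\mathcal L=\ell_*(a)-\frac{\mu^2}{2a^2},\qquad \ell_*(a):=\frac{(k+a^2)^2}{2a^2}. \tag{14}
$$

The function $\ell_*$ decreases from $\infty$ to $2k$ on $(0,\sqrt k)$. For $0<\ell<\ell_*(a)$ there is exactly one trap $e(a,\ell)$ of level $\ell$, and it depends continuously on $(a,\ell)$.

Near a trap, (12) shows that $(w,q_1)$ decays exponentially, while the state moves with speed $O(|w|+|q_1|)$. A solution starting near a trap therefore travels a distance $O(|w(0)|+|q_1(0)|)$ and converges to a trap. It follows that the set of states converging to traps is open, that this convergence is locally uniform, and that the limit depends continuously on the state.

Call a pair $(\mathcal K,a)$ *admissible* if $\mathcal K\subset\{\mathcal L<2k+1\}$ is compact and, with $a$ held fixed, every point of $\mathcal K$ converges to a trap of level greater than $2k$. A small closed ball about a trap with level in $(2k,2k+1)$ gives an admissible pair.

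*A small step.* A *step* of size $\delta$ moves $a$ by $\pm\delta$ at unit speed and then holds it. For now, each hold lasts until the state reaches its limit. Start at $e(a,\ell)$, with $(a,\ell)$ in a compact set of trap parameters and $2k<\ell<2k+1$.

The ramp produces $w=\pm\delta q_2+O(\delta^2)$, moves the state by $O(\delta^2)$, and dissipates $O(\delta^3)$. During the hold, $\dot w=-(\mu+O(\delta))w$, so

$$
\int w^2=(1+O(\delta))\frac{\delta^2q_2^2}{2\mu}.
$$

At the trap, $2(\ell-2k)\le q_2^2\le C_0$. By (13), for sufficiently small $\delta$ the new level $\ell'$ satisfies

$$
\frac{(\ell-2k)\delta^2}{2\mu}\le\ell-\ell'\le\frac{C_0(1+C_0)\delta^2}{\mu}. \tag{15}
$$

*Compression.* Let $(\mathcal K,a_0)$ be admissible, and let $\alpha$ and $\beta$ be the least and greatest limiting levels. We show that one reference can drive $\mathcal K$ into any given neighbourhood of $e(a_0,\alpha)$, ending with $a=a_0$.

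Fix $0<\tau<\alpha-2k$ and take a small $\gamma\in(0,\ell_*(a_0)-\beta)$. On the compact set where $a\ge a_0$, $\alpha-\tau\le\ell\le\beta$ and $\ell_*(a)-\ell\ge\gamma$, equations (14) and (15) give

$$
\frac{c_1\delta^2}{\sqrt{\ell_*(a)-\ell}}\le\ell-\ell'\le\frac{C_1\delta^2}{\sqrt{\ell_*(a)-\ell}}. \tag{16}
$$

Here $c_1$ and $C_1$ are independent of $\gamma$, provided that $\delta$ is small enough in terms of $\gamma$.

Begin with a hold, and then proceed in stages. At the start of a stage all levels are at most some $\beta'$, initially $\beta$. If $\beta'>\alpha+\tau$, do the following.

- Increase $a$ by steps of size at most $\delta$ until $\ell_*(a)=\beta'+\gamma$.
- Step back and forth between $a$ and $a-\delta$, using an even number $n$ of steps with $2\gamma^{3/2}\le c_1n\delta^2\le3\gamma^{3/2}$.

A level that stayed above $\beta'-\gamma$ during these $n$ steps would stay within $3\gamma$ of $\ell_*(a)$. By (16), it would lose at least $2\gamma/\sqrt3>\gamma$, which is impossible. We may therefore replace $\beta'$ by $\beta'-\gamma$. After at most $1+1/\gamma$ stages, $\beta'\le\alpha+\tau$. We then return to $a_0$ by steps of size at most $\delta$.

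It remains to bound the levels from below. A level at most $\alpha$ is at least $\tau$ below $\ell_*(a)$ during the back-and-forth steps. It therefore loses $O(\gamma^{3/2})$ in these steps per stage, and $O(\sqrt\gamma)$ in total. For fixed $\gamma$, the remaining steps cost $O(\delta)$ in total, and the step in which a level first crosses $\alpha$ costs $O(\delta^2)$. Choose $\gamma$ and then $\delta$ so that these losses sum to less than $\tau$. By induction on the steps, (16) applies throughout, and all final levels lie in $[\alpha-\tau,\alpha+\tau]$.

There are finitely many steps. By locally uniform convergence, sufficiently long finite holds approximate their composition uniformly on $\mathcal K$. Since $\tau$ can be taken arbitrarily small, the compression statement follows.

*Excitation.* Start at $e(a_0,\alpha)$ and put $\eta=\alpha-2k\in(0,1)$. Prescribe a smooth function $\vartheta(t)$ that starts at rest from the angle of this trap. Solve the $q$-equations in (12) with

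$$
w=\dot\vartheta,\qquad a=\frac{\dot\vartheta+k\sin\vartheta}{q_2}. \tag{17}
$$

This defines a reference $a(t)$ starting at $a_0$, together with one of its closed-loop solutions. If $(1+C_0)\int\dot\vartheta^2\le\eta/4$, then (13) gives $\mathcal L\ge2k+3\eta/4$ and $q_1^2\le\eta/4$. Hence

$$
q_2^2=2(\mathcal L-2k)+2k(1+\cos\vartheta)-q_1^2\ge\eta+k\sin^2\vartheta .
$$

Thus (17) remains defined, and $k|\sin\vartheta|/q_2\le k/\sqrt{k+\eta}<\sqrt k$.

Fix a smooth bump function $\phi\ge0$, supported in $(0,1)$, with maximum one. Move $\vartheta$ slowly to $\pi$, follow $\vartheta=\pi-\sigma\sqrt\eta\,\phi$ for one unit of time, and then move slowly to $\pi/2$ and stop.

During the bump, $|\dot\vartheta|+|\ddot\vartheta|+|\sin\vartheta|\le C\sigma\sqrt\eta$ and $q_2\asymp\sqrt\eta$, with constants independent of $\eta$ and of $\sigma\le1$. We can therefore fix $\sigma>0$, independently of $\eta$, so that the bump uses at most half of the allowance for $\int\dot\vartheta^2$ and has $|a|<\sqrt k$ and $|\dot a|\le1$. The other two segments meet the same requirements if they are slow enough.

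By (17), $a=0$ at the start of the bump and $a\ge c\sigma$ at its peak. Thus $a$ moves by a fixed amount, independent of $\eta$, within one unit of time. Once $\vartheta$ stops at $\pi/2$, both $q_2$ and $a=k/q_2$ are constant, and $q_1\to0$. The state converges to a trap of level greater than $2k$.

*Iteration.* By continuity, the excitation reference sends a neighbourhood of $e(a_0,\alpha)$ to states that also converge to traps of level greater than $2k$. Compression into this neighbourhood, followed by excitation, therefore turns an admissible pair into another admissible pair.

Start with a closed ball and repeat indefinitely. Since $\mathcal L$ is non-increasing and exceeds $2k$ at the end of every cycle, no solution from this ball converges to $I$. On the other hand, if $\bar v$ is the second component of $\bar u$, then

$$
a(t)-a(t')=\bar v(t)-\bar v(t')+\int_{t'}^t\bar v .
$$

The bumps thus prevent $\bar u$ from tending to zero, and Lemma 4.2 gives $\Lambda(\infty)=\infty$. The last assertion of the theorem follows from this example and Theorem 5.1(3). ∎

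## 6 Other Controllers and Other Groups

The failure in Theorem 5.2 is caused by the saddle. It can be removed with a barrier potential, a familiar device in attitude control, and the construction works on every connected Lie group.

Let $\mathbf G$ be a connected Lie group of dimension $n$, and let the actuated subspace $\Delta\subset\mathfrak g$ have dimension $m<n$. Choose a basis of $\mathfrak g$ whose first $m$ elements span $\Delta$, and put $B=(I_m\ 0)^\top$. Define $E$, $A$, $\Phi$, $\Lambda$ and $\mathcal B$ as before. The subspace $\Delta$ is *strongly bracket generating* if $\Delta+[U,\Delta]=\mathfrak g$ for every nonzero $U\in\Delta$. Examples are the unicycle and $\mathbf{SO}(3)$ with two body rates.

Choose an open neighbourhood $\mathcal U$ of $I$ whose complement has measure zero. Choose a smooth proper function $V:\mathcal U\to[0,\infty)$ whose only critical point is a nondegenerate zero at $I$. Let $\nabla V$ be its left-trivialised differential. Finally, choose a smooth $\chi>0$ on $\mathcal U$ such that $f=\chi\nabla V$ extends smoothly by zero to $\mathbf G$.

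These choices are always possible. For a complete Riemannian metric, the cut locus of $I$ is closed and has measure zero, and its complement is diffeomorphic to an open star-shaped set (Lee, 2018, Theorem 10.34). This complement is therefore diffeomorphic to $\mathbb R^n$, and we take $V$ to be the squared norm in such a chart centred at $I$. For the gain, take $\chi=\sum\varepsilon_i\chi_i$, where $(\chi_i)$ is a partition of unity on $\mathcal U$ with compact supports and the $\varepsilon_i>0$ decrease sufficiently fast.

On $\mathbf{SE}(2)$, an explicit choice is

$$
\mathcal U=\{\vartheta\ne\pi\},\qquad V=-2k\log\cos^2\tfrac\vartheta2+\tfrac12|q|^2,\qquad \chi=\cos^2\tfrac\vartheta2 .
$$

This amounts to multiplying $q$ by $\cos^2(\vartheta/2)$ in the control (3).

**Theorem 6.1.** *Let $X_d$ remain in a compact subset of $\mathbf G$, let $u_d$ be bounded, and apply $\tilde u=-\Phi^\top f(E)$ with $f=\chi\nabla V$. Then $I$ is uniformly stable, and:*

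1. *If $\Lambda(\infty)<\infty$, then $\dim\mathcal B\le m$.*
2. *If $\Delta$ is strongly bracket generating and $\Lambda(\infty)=\infty$, then $\mathcal B=\mathcal U$, and $V$ satisfies (6) on each of its sublevel sets.*
3. *For arbitrary $\Delta$, fix $T>0$ and let $\lambda_j$ be the least eigenvalue of $\int_{jT}^{(j+1)T}\Phi\Phi^\top$. If $\sum\lambda_j=\infty$, then $\mathcal B=\mathcal U$.*

*Proof.* Points outside $\mathcal U$ are equilibria. Inside $\mathcal U$, put $x=A^\top f=(g,s)$, so that $\dot V=-|g|^2/\chi$. Sublevel sets are compact and invariant. On each of them, $\chi\asymp1$ and $V\asymp|x|^2$.

Let $M$ be the left-trivialised derivative of $f$. Since $\dot A=A\,\mathrm{ad}^\vee_{Bu_d}$,

$$
\dot x=(\mathrm{ad}^{\vee}_{Bu_d})^\top x-A^\top M(E)\Phi g .
$$

The matrix $M(I)=\chi(I)\,\mathrm{Hess}\,V(I)$ is positive definite. Thus Lemma A.2 applies when $\Lambda(\infty)<\infty$, and claim (1) follows as in Theorem 5.1.

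In the notation of the Appendix, $\Gamma(s)u=B^\top(\mathrm{ad}^\vee_{Bu})^\top(0,s)$. This vanishes exactly when the covector $(0,s)$ annihilates $\Delta+[(Bu)^\wedge,\Delta]$. Strong bracket generation and bilinearity give $|\Gamma(s)u|\ge c|s||u|$. Lemma A.1 now proves claim (2).

Claim (3) adapts the window argument used for linear systems in (Praly, 2017). Write $f_j=f(E(jT))$. On the $j$th window, $|f-f_j|^2\le C\int|g|^2$, where integrals are over that window. Hence

$$
\lambda_j|f_j|^2\le\int|\Phi^\top f_j|^2\le C\int|g|^2\le C\big(V(jT)-V((j+1)T)\big).
$$

Therefore $V((j+1)T)\le(1-c\lambda_j)V(jT)$, and $V\to0$. ∎

The same criterion governs the body-fixed controller of (Jiang and Nijmeijer, 1997). Let $(x_e,y_e)=R^\top(p_d-p)$, and regard $\theta_e=\theta_d-\theta$ as a real variable. For $k_1,k_2>0$, their control is

$$
v=v_d\cos\theta_e+k_1x_e,\qquad \Omega=\Omega_d+v_dy_e\frac{\sin\theta_e}{\theta_e}+k_2\theta_e. \tag{18}
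$$

**Proposition 6.2.** *Let $u_d$ be bounded, with no restriction on $p_d$. Under (18), zero error is globally asymptotically stable in $\mathbb R^3$ if $\Lambda(\infty)=\infty$. Otherwise, its basin has dimension at most two.*

*Proof.* The closed loop is

$$
\dot\theta_e=\Omega_d-\Omega,\qquad \dot x_e=\Omega y_e-k_1x_e,\qquad \dot y_e=-\Omega x_e+v_d\sin\theta_e.
$$

With $g=(\theta_e,x_e)$ and $s=y_e$, this has the form (19) below, where $G=\mathrm{diag}(k_2,k_1)$ and $\Gamma(s)=s\begin{pmatrix}0&-1\\1&s\end{pmatrix}$. The last matrix has determinant one. The function $V=\frac12(|g|^2+s^2)$ satisfies $\dot V=-k_2\theta_e^2-k_1x_e^2$. Lemmas A.1 and A.2 apply as in claims (2) and (1) of Theorem 5.1. ∎

## 7 Examples

### 7.1 Elliptical trajectories with fading speed

Consider the reference with tangent heading and

$$
p_d=(l_1\cos\varphi,\ l_2\sin\varphi),\qquad \dot\varphi=(1+t)^{-\alpha},\qquad l_1,l_2,\alpha>0.
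$$

Its input tends to zero, so it is not persistently exciting. One has $|u_d|\asymp\dot\varphi$ and $|\dot u_d|=o(|u_d|)$. Applying (1) to $|u_d-\bar u|$ shows that $\Lambda(\infty)=\infty$ exactly when $\alpha\le\frac12$.

The axle is normal to the ellipse, and direct computation gives $|a|\le|l_1-l_2|$. Thus, for $k>(l_1-l_2)^2$, the control (3) converges from almost every initial error if $\alpha\le\frac12$, and from almost none if $\alpha>\frac12$.

For a circle, $a=0$, $b=-l_1$, and $G$ is constant with $G^{-1}Ju_d=(0,\dot\varphi)$. By (1), $r-(0,\dot\varphi)$ is square integrable. For $\alpha\le\frac12$, equation (7) becomes $\log\mathcal L\sim-2\int_0^t\dot\varphi^2$. At $\alpha=\frac12$, almost every solution has $\mathcal L(t)=t^{-2+o(1)}$.

### 7.2 Discussion

The filter in (5) cannot be omitted. The reference with $\Omega_d=0$ and $v_d=\sin t^2$ is bounded, and its input is not square integrable. Integration by parts gives $\bar u=O(1/t)$, so almost no solution of (3) or (18) converges to the reference.

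The results also bear on the choice of origin, a question raised in (Hampsey et al., 2023). Asymptotic stability does not depend on the origin, since $\Lambda$ does not. Almost-global stability is guaranteed if, in addition, the origin is the centre of a disc containing the path and $k$ exceeds its squared radius.

Two limits of the results should be noted. Theorem 5.2 shows that this radius bound is sharp, but it does not show that the resting-pose condition is necessary for each individual reference. For actuation that is not strongly bracket generating, Theorem 6.1 gives a necessary condition and a sufficient condition, and these need not coincide.

## 8 Conclusion

For bounded unicycle references with bounded inputs, the spatial gradient controller is asymptotically stable exactly when the filtered reference input has infinite energy. When this input fades, its energy also determines the typical rate of convergence. Almost-global convergence involves a separate nonlinear effect, with sharp workspace radius $\sqrt k$. A modified gain removes this restriction and carries the criterion to strongly bracket generating systems on connected Lie groups, for references in compact sets.

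## APPENDIX

The first two lemmas concern equations of the form

$$
\dot x=Y(x)u_d-Ng,\qquad x=(g,s)\in\mathbb R^m\times\mathbb R^{n-m}, \tag{19}
$$

where $Y$ is a smooth matrix function with $Y(0)=0$. Let $\Gamma(s)$ be the upper $m\times m$ block of $Y(0,s)$. The proofs adapt standard tools: auxiliary terms that strengthen a Lyapunov function (Malisoff and Mazenc, 2009), the near-identity substitution of averaging theory, and the invariant cones of the Hadamard–Perron theorem (Katok and Hasselblatt, 1995).

**Lemma A.1.** *Let $x$ satisfy (19) on $[t_0,\infty)$ with $|x|,|N|\le K$. Assume that $|\Gamma(s)u|\ge|s||u|/K$ for all $u$ and all $|s|\le K$. Let $V\ge0$ satisfy $\dot V\le-|g|^2/K$.*

1. *If $\Lambda(\infty)=\infty$, then $\liminf|x|=0$.*
2. *If $|x|^2/K\le V\le K|x|^2$, then $V(t)\le CV(t_0)e^{-c(\Lambda(t)-\Lambda(t_0))}$, where $c,C$ depend only on $K$, $Y$ and $\sup|u_d|$.*

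*Proof.* For $\gamma\ge1$, let $\dot{\bar u}_\gamma=-\gamma\bar u_\gamma+u_d$ with $\bar u_\gamma(0)=0$. Then $|\bar u_\gamma|\le\sup|u_d|$. Put $\zeta=g-\Gamma(s)\bar u_\gamma$. The assumption on $\Gamma$ gives

$$
|x||\bar u_\gamma|\le C(|g|+|\zeta|). \tag{20}
$$

Since $\dot g=\Gamma(s)u_d+O(|g|)$ and $\dot s=O(|x|)$,

$$
\dot\zeta=\gamma(g-\zeta)+O(|g|+|x||\bar u_\gamma|).
$$

By (20), the last term is at most $C_2(|g|+|\zeta|)$, with $C_2$ independent of $\gamma$. Take $\gamma=C_2+1$. Then $\frac d{dt}|\zeta|^2\le-|\zeta|^2+4\gamma^2|g|^2$. The function $W=V+|\zeta|^2/(8\gamma^2K)$ therefore satisfies

$$
\dot W\le-c(|g|^2+|\zeta|^2)\le-c|x|^2|\bar u_\gamma|^2. \tag{21}
$$

Next, $\frac d{dt}(\bar u-\bar u_\gamma)=-(\bar u-\bar u_\gamma)+(\gamma-1)\bar u_\gamma$. By (1),

$$
\Lambda(t)-\Lambda(t_0)\le C+C\int_{t_0}^t|\bar u_\gamma|^2. \tag{22}
$$

If $\Lambda(\infty)=\infty$, then $\int|\bar u_\gamma|^2=\infty$, whereas (21) gives $\int|x|^2|\bar u_\gamma|^2<\infty$. This proves claim (1). In claim (2), $W\asymp V\asymp|x|^2$, because $|\zeta|\le C|x|$. Hence $\dot W\le-c|\bar u_\gamma|^2W$, and (22) completes the proof. ∎

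**Lemma A.2.** *Suppose that $N=N(t,x)$ and $\partial_xN$ are bounded for $x$ near zero, and that the upper block $G(t)$ of $N(t,0)$ satisfies $g^\top Gg\ge\kappa|g|^2$ with $\kappa>0$. Assume that $\bar u\to0$. Then there are sets $\Sigma_j$, $j\in\mathbb N$, of dimension at most $m$ with the following property. Every solution of (19) that tends to zero either has $x(j)\in\Sigma_j$ for some $j$, or is nonzero and satisfies, for some $t_1$,*

$$
\frac{|g|}{|x|}\to0,\qquad \int_{t_1}^t\frac{|g|^2}{|x|^2}\le C(1+\Lambda(t)).
$$

*Proof.* Let $F(t,x)$ be the right side of (19), and let $K$ bound $|N|$. Put $z=(z_g,z_s)=x-Y(x)\bar u$. For large $t$, this map is uniformly bi-Lipschitz near zero. Differentiation gives $\dot z=-N(t,0)z_g+\mathcal R(t,x)$, where

$$
\mathcal R=\big(N(t,0)-N(t,x)\big)g+N(t,0)(z_g-g)+Y(x)\bar u-DY(x)[F(t,x)]\bar u .
$$

On $|x|\le\rho$, the remainder has Lipschitz constant at most $C(\rho+|\bar u|)$, and

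$$
|\mathcal R|\le C(\rho|z_g|+|\bar u||z|). \tag{23}
$$

Fix $\eta=\min\{1,\kappa/(4K)\}$ and let $Q_0(z)=|z_g|^2-\eta^2|z_s|^2$. For two solutions in the ball, the difference $d=z-z'$ satisfies

$$
\frac d{dt}Q_0(d)+\kappa Q_0(d)\le-(\kappa-K\eta)(|d_g|^2+\eta^2|d_s|^2)+C(\rho+|\bar u|)|d|^2 .
$$

For small $\rho$ and large $t$, this gives

$$
\frac d{dt}\big(e^{\kappa t}Q_0(d)\big)\le-ce^{\kappa t}|d|^2. \tag{24}
$$

For large $j$, let $\Sigma_j$ consist of the values $x(j)$ of solutions with $|x|\le\rho$ and $Q_0(z)\ge0$ on $[j,\infty)$. For the other $j$, let $\Sigma_j$ be empty. Comparing such a solution with zero in (24) shows that $e^{\kappa t}|z|^2$ is integrable. For two such solutions, $e^{\kappa t}Q_0(d)$ is therefore integrable and non-increasing, and so it is non-negative. Thus $|d_s(j)|\le|d_g(j)|/\eta$. In the $z$ coordinates, $\Sigma_j$ is a Lipschitz graph over a subset of $\mathbb R^m$, so $\dim\Sigma_j\le m$.

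Any other solution tending to zero has $Q_0(z(t_1))<0$ at some large time $t_1$ after which it stays in the ball. By (24), $Q_0(z)$ remains negative, so $y=|z_g|/|z_s|<\eta$. Using (23), and with $\rho$ chosen small enough at the outset,

$$
\dot y\le-(\kappa-K\eta-C\rho)y+C|\bar u|\le-\tfrac\kappa2y+C|\bar u|.
$$

Hence $y\to0$, and (1) gives $\int_{t_1}^ty^2\le C(1+\Lambda(t))$. The result follows from $|g|\le C(y+|\bar u|)|x|$. ∎

**Lemma A.3.** *For the control (3), suppose that no resting pose has its axle at distance $\sqrt k$ from the origin. Then there are $T,\rho,\varepsilon>0$ and $\nu_j\in[\frac12,\frac32]$ such that (10) holds for all large $j$ and all $|\xi|,|\xi'|\le\rho$.*

*Proof.* In the coordinates (9), the linearisation at the saddle is $\dot\xi=-\Phi\Phi^\top H\xi$. Along it, $\dot Q=-|\Phi^\top H\xi|^2$. We first show that there are $T,\varepsilon_0>0$ such that, for all large $t$, its solutions satisfy

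$$
Q(\xi(t))=0\quad\Longrightarrow\quad\int_t^{t+T}|\Phi^\top H\xi|^2\ge\varepsilon_0|\xi(t)|^2. \tag{25}
$$

Otherwise, there are $t_i\ge i$ and solutions $\xi^i$ with $|\xi^i(t_i)|=1$, $Q(\xi^i(t_i))=0$ and $\int_{t_i}^{t_i+i}|\Phi^\top H\xi^i|^2\le1/i$. For $0\le\tau\le i$, these satisfy $|\xi^i(t_i+\tau)-\xi^i(t_i)|\le C\sqrt{\tau/i}$. By the Arzelà–Ascoli theorem, we may assume that $X_d(t_i+\cdot)\to X_*$ locally uniformly and that $\xi^i(t_i)\to\xi_*$.

Write $H\xi_*=(f_0,q)$. The condition $Q(\xi_*)=0$ gives $f_0^2=k|q|^2\ne0$. In the limit, $\Phi_*^\top H\xi_*\equiv0$, which means

$$
h_*^\top q\equiv0,\qquad q^\top Jp_*\equiv f_0 .
$$

The first identity and continuity show that $h_*$ is constant. The second then shows that $h_*^\top p_*$ is constant with absolute value $\sqrt k$. Finally, $(Jh_*)^\top\dot p_d=v_d(Jh_*)^\top h$ tends to zero locally uniformly along the shifted intervals, so $(Jh_*)^\top p_*$ is constant too. Thus $X_*$ is a resting pose of the excluded kind. This proves (25).

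Let $\Psi_j$ be the linear transition matrix over $[jT,(j+1)T]$, and put $D_j(\xi)=Q(\xi)-Q(\Psi_j\xi)$. For large $j$, these forms belong to the compact set of quadratic forms $D$ that satisfy $0\le D\le C|\cdot|^2$ everywhere and $D\ge\varepsilon_0|\cdot|^2$ on $\{Q=0\}$.

Finsler's lemma states that, if a quadratic form $D$ is positive on the nonzero vectors of $\{Q=0\}$, then $D-\lambda Q$ is positive definite for some real $\lambda$ (Finsler, 1937). Since $D\ge0$, a convex combination with $D$ lets us take $|\lambda|\le\frac12$. The largest value over $|\lambda|\le\frac12$ of the least eigenvalue of $D-\lambda Q$ is continuous in $D$. By compactness, it is at least some $2\varepsilon>0$. Taking $\nu_j=1-\lambda$, with $\lambda$ a maximiser for $D_j$, gives

$$
Q(\Psi_j\xi)\le\nu_jQ(\xi)-2\varepsilon|\xi|^2 .
$$

Near the saddle, the first and second state derivatives of the nonlinear vector field are bounded uniformly in time. Hence, uniformly in $j$,

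$$
F_j(\xi)-F_j(\xi')=\Psi_j(\xi-\xi')+O(\rho|\xi-\xi'|)
$$

for $|\xi|,|\xi'|\le\rho$. Taking $\rho$ small proves (10). ∎
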